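# Local Gradient Steps Restore Acceleration in $\ell_p$ Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed learning algorithms often take several gradient steps between two communications. For smooth convex losses on unrelated data, these local steps are known to bring no worst-case gain in the Euclidean norm. In this paper we determine their value when smoothness and distance are measured in the $\ell_p$ norm with $2<p\le\infty$, where gradient methods cannot be fully accelerated. Let the losses be $L$-smooth and let the domain have diameter $D$. We show that with $R$ rounds and $K$ gradient evaluations per machine per round, the minimax error in high dimension is
$$\Theta_p\Big(LD^2\big(R^{-2}+(KR)^{-1-2/p}\big)\Big).$$
For $p=\infty$ the same formula holds up to logarithmic factors. The best previous dimension-free guarantee was of order $R^{-1-2/p}$. In particular, for $\ell_\infty$-smooth losses, local steps reduce the number of rounds from $\widetilde\Theta(1/\epsilon)$ to $\widetilde\Theta(1/\sqrt\epsilon)$, while each machine still evaluates $\widetilde O(1/\epsilon)$ gradients. The algorithm is deterministic, assumes no similarity between the losses, and exchanges a constant number of vectors with each machine per round.

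## 1 Introduction

Distributed and federated learning [17] minimize an average of losses that are stored on different machines. The simplest algorithms communicate after every gradient evaluation. Because communication is usually the bottleneck, each machine is often allowed $K$ local gradient steps in each of $R$ rounds. A basic question is whether local steps reduce the worst-case number of rounds when the losses are smooth and convex but otherwise unrelated.

For the Euclidean norm the answer is no. Accelerated gradient descent has error $O(R^{-2})$ with $K=1$. Under a mild structural assumption, [1] shows that unlimited local computation cannot improve this rate. Related negative results hold for proximal oracles [24] and stochastic gradients [23]. ProxSkip [18] uses local steps to improve on plain gradient descent, but its number of rounds only matches that of the accelerated method. Strict gains are known when the losses are similar [14, 21] or nonsmooth [16, 24].

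However, many losses are naturally smooth in another norm. Log-partition functions are smooth in $\ell_\infty$, and the same condition underlies the analysis of sign-based methods [3]. For $\ell_p$-smooth functions with $p>2$, the optimal dimension-free rate of gradient methods is only $R^{-1-2/p}$ [6, 10, 19]. Evaluating polynomially many gradients in parallel does not improve it [7]. For $p=\infty$ this is the unaccelerated rate of the Frank–Wolfe method [11].

The known ways around this barrier do not apply to general losses. Passing to the Euclidean norm costs a factor $d^{1-2/p}$ in dimension $d$. Communication sliding [16] needs a strongly convex regularizer, whose range on the $\ell_p$ ball also grows polynomially with $d$. Area convexity [12, 20] avoids such a factor, but it is designed for bilinear problems with an explicit matrix. To the best of our knowledge, it has remained open whether any number of local steps gives a dimension-free rate better than $R^{-1-2/p}$.

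We settle this question with a method that we call *implicit local splitting* (ILS). Our results are as follows.

First, ILS has error $O\big(p^2R^{-2}+(KR)^{-1-2/p}\big)$. Thus, for fixed $p$ and up to $K=R^{(p-2)/(p+2)}$, a local step is worth as much as a step followed by communication. At that value of $K$ the accelerated rate $R^{-2}$ is recovered.

Second, both terms are necessary for all randomized algorithms, even with messages of unlimited size. Hence local steps give a polynomial gain for every $p>2$.

Third, the gain depends on the geometry. For arbitrary norms, no number of local steps improves the dimension-free Frank–Wolfe rate.

The main new ingredient is a scalar rule that sets a separate penalty for each machine and each coordinate. The proposals of the machines may disagree widely in every round, but the rule keeps the *sum* of their disagreements bounded. It uses the per-coordinate doubling idea of [22], and the idea from area convexity [20] that dual variables should determine the weights of primal coordinates.

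The other ingredients are known. They are consensus splitting [4], implicit online updates [15], gradient corrections [13, 21], contracted losses [5, 9], and acceleration with a uniformly convex penalty [8, 19]. Our lower bounds adapt the constructions of [1, 24] and [7, 10].

## 2 Theory

**Table 1.** Error after $R$ rounds for $\ell_p$-smooth convex losses, in units of $LD^2$ and up to absolute constants. The dimension is $d$.

| Method | Gradients per round | $2\le p<\infty$ | $p=\infty$ |
|---|---|---|---|
| Euclidean acceleration | $1$ | $d^{1-2/p}R^{-2}$ | $dR^{-2}$ |
| Frank–Wolfe [11] | $1$ | $R^{-1}$ | $R^{-1}$ |
| $\ell_p$ acceleration [6, 19] | $1$ | $R^{-1-2/p}$ | $R^{-1}$ |
| ILS (**Theorem 1**) | $K$ | $p^2R^{-2}+(KR)^{-1-2/p}$ | $(\ln d)^2R^{-2}+(KR)^{-1}$ |
| Lower bound (**Theorem 2**) | $K$ | $R^{-2}+p^{-1}(KR)^{-1-2/p}$ | $R^{-2}+(KR\ln(\mathrm eKR))^{-1}$ |

We first fix the notation and the model. Let $2\le p\le\infty$ and $1/p+1/q=1$. We write $[n]=\{1,\dots,n\}$ and $a_+=\max\{a,0\}$, and $H^*$ denotes the convex conjugate of $H$. The letters $C$ and $c$ denote positive absolute constants. A differentiable function $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth if, for all $x,x'$,
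$$0\le f(x')-f(x)-\langle\nabla f(x),x'-x\rangle\le \tfrac L2\|x'-x\|_p^2 .$$

There are $M$ machines, and machine $i$ holds a convex $L$-smooth loss $f_i$. The problem is
$$\min_{x\in\Omega}\Big\{F(x)\overset{\rm def}{=}\frac1M\sum_{i=1}^Mf_i(x)\Big\},\tag{1}$$
where $\Omega$ is a known compact convex set of $\ell_p$-diameter at most $D$. We write $x^*$ for a minimizer and $F^*=F(x^*)$. As an example, the log-linear loss $\ln\sum_k\exp\langle a_k,x\rangle-\langle b,x\rangle$ is $1$-smooth for $p=\infty$ whenever all $\|a_k\|_1\le1$.

We use the intermittent communication model [25] with exact gradients. In each of $R$ rounds, machine $i$ queries $(f_i(x),\nabla f_i(x))$ at up to $K$ points $x\in\Omega$. A query may depend on shared randomness, on all answers from earlier rounds, and on the answers that the same machine has received in the current round. The algorithm then outputs $\hat x\in\Omega$. As usual, computations that involve only known functions and sets are exact and are not counted.

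ILS works in stages, which we describe for $p<\infty$. A stage receives $x_0\in\Omega$ and $\delta>0$ with $F(x_0)-F^*\le\delta$, and it aims to halve the error. Its parameters are
$$r=768D,\qquad Q=\frac{Lr^2}{\delta},\qquad T=\left\lceil\max\Big\{640\,p\sqrt Q,\ \frac{(128Q)^{p/(p+2)}}{K}\Big\}\right\rceil.\tag{2}$$
One round is used to compute the corrections $c_i=\nabla f_i(x_0)-\nabla F(x_0)$. The stage then works with the rescaled losses and domain
$$g_i(x)=\frac{16}{T\delta}\big(f_i(x_0+rx)-r\langle c_i,x\rangle\big),\qquad \mathcal C=\frac{\Omega-x_0}{r}.\tag{3}$$

In round $t\in[3T]$, machine $i$ makes a proposal $u_{ti}\in\mathcal C$. It keeps its own running average, which starts at $w_{0i}=0$ and is not synchronized during the stage:
$$w_{ti}=\frac{(T+t-1)w_{t-1,i}+u_{ti}}{T+t}.$$
The proposal is evaluated by the contracted loss
$$\varphi_{ti}(u)=(T+t)\,g_i\Big(\frac{(T+t-1)w_{t-1,i}+u}{T+t}\Big)-(T+t-1)\,g_i(w_{t-1,i}).\tag{4}$$
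This function is convex and $16Q/T^2$-smooth, and convexity of $g_i$ gives $\varphi_{ti}\le g_i$. Its gradient at a point of $\mathcal C$ costs one query to $f_i$ at a point of $\Omega$.

The proposals are tied together by a penalty with coordinate scales $\rho\in(0,\infty)^d$,
$$H_\rho(\xi)\overset{\rm def}{=}\frac12\sum_{j=1}^d\big(\rho_j^{p-2}\xi_j^2+|\xi_j|^p\big).$$
In round $t$ a server sends machine $i$ a center $m_{ti}$, a price $y_{ti}$ and scales $\rho_{ti}$, all in $\mathbb R^d$. The machines and the server then perform the implicit updates
$$u_{ti}\approx\arg\min_{u\in\mathcal C}\Big\{\varphi_{ti}(u)-\langle y_{ti},u\rangle+H_{\rho_{ti}}(m_{ti}-u)\Big\},\tag{5}$$
$$s_t=\arg\min_{s\in\mathbb R^d}\sum_{i=1}^M\Big\{\langle y_{ti},s\rangle+H_{\rho_{ti}}(m_{ti}-s)\Big\}.\tag{6}$$
The precise meaning of (5), with the subscripts omitted, is that the machine returns $u\in\mathcal C$ and $\Delta\in\mathbb R^d$ such that for all $x\in\mathcal C$,
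$$\varphi(u)-\varphi(x)\le\langle y,u-x\rangle+\langle\Delta,m-x\rangle-\tfrac12H_\rho(m-u)-H_\rho^*(\Delta)+\tfrac1T.\tag{7}$$
Section 3 shows that $K$ gradients suffice for (7). The server completes the round by forming
$$\xi_{ti}=m_{ti}-u_{ti},\qquad \xi'_{ti}=m_{ti}-s_t,\qquad \Delta'_{ti}=\nabla H_{\rho_{ti}}(\xi'_{ti}).\tag{8}$$

It remains to choose the centers, prices and scales. The server runs one copy of Algorithm 1 for each pair $(i,j)\in[M]\times[d]$. The algorithm measures its inputs by
$$\nu(a,b)\overset{\rm def}{=}\max\{a^2,|a|^p\}+\min\{b^2,|b|^q\}.$$

> **Algorithm 1. The scalar rule**
>
> Start with $\rho=d^{-1/p}$ and $\theta=\beta=0$. In each round:
>
> 1. Announce $\rho$, $\;m=\rho\theta/16$ and $y=\rho^{p-1}\beta/16$.
> 2. Receive real numbers $\xi,\Delta,\xi',\Delta'$.
> 3. Let $E=\nu(\xi/\rho,\Delta/\rho^{p-1})+\nu(\xi'/\rho,\Delta'/\rho^{p-1})$.
> 4. Set $\theta\leftarrow\theta-(\Delta+\Delta')/\rho^{p-1}$ and $\beta\leftarrow\beta+(\xi-\xi')/\rho$.
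> 5. If $E>1$ or $\theta^2+\beta^2>1$, *reset*: set $\rho\leftarrow(2+E)^{1/p}\rho$ and $\theta=\beta=0$.

The guarantee of this rule holds for arbitrary inputs and does not deteriorate with the number of rounds.

**Lemma 1.** *Run Algorithm 1 on any finite input sequence. Let $\rho_t,m_t,y_t$ be the values announced in round $t$, let $\bar\rho$ be the final scale, and define*
$$G_t=y_t(\xi_t-\xi'_t)-m_t(\Delta_t+\Delta'_t)+\tfrac14\rho_t^pE_t.$$
*Then*
$$\sum_tG_t\ge\frac{\bar\rho^{\,p}-1/d}{32},\qquad \Big|\sum_t(\Delta_t+\Delta'_t)\Big|\le12\bar\rho^{\,p-1},\qquad \Big|\sum_t(\xi_t-\xi'_t)\Big|\le7p\bar\rho.\tag{9}$$

The quantities $G_t$ enter the error bound with a negative sign. The second sum in (9) controls the comparison with $x^*$, and the third controls the disagreement between the running averages. Both can be large only if $\bar\rho$ is large, and then the first inequality pays for them.

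> **Algorithm 2. One stage of ILS**
>
> 1. Given $x_0$ and $\delta$, compute $c_1,\dots,c_M$ and start $Md$ fresh copies of Algorithm 1.
> 2. For $t=1,\dots,3T$:
>    - The server sends the announced vectors $m_{ti},y_{ti},\rho_{ti}$ to machine $i$.
>    - Machine $i$ computes $(u_{ti},\Delta_{ti})$ by Algorithm 3, returns this pair, and updates $w_{ti}$.
>    - The server computes (6) and (8), and gives the $j$-th entries of $\xi_{ti},\Delta_{ti},\xi'_{ti},\Delta'_{ti}$ to copy $(i,j)$.
> 3. Return $\hat x=x_0+\frac rM\sum_iw_{3T,i}$.

**Lemma 2.** *Let $2\le p<\infty$. Assume that $x_0\in\Omega$, $F(x_0)-F^*\le\delta$ and $\|x^*-x_0\|_p\le D$. Then Algorithm 2 uses $3T+1$ rounds and returns $\hat x\in\Omega$ with $F(\hat x)-F^*\le\delta/2$.*

ILS starts with one Frank–Wolfe step and then runs stages with $\delta=LD^2,\,LD^2/2,\,LD^2/4,\dots$ It outputs the result of the last completed stage. It uses the exponent
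$$\bar p=\min\{p,\max\{2,\ln d\}\}$$
in place of $p$, so it is also defined for $p=\infty$.

**Theorem 1.** *For every $2\le p\le\infty$ and all $d,M,K,R\ge1$, the output of ILS after $R$ rounds satisfies*
$$F(\hat x)-F^*\le C\,LD^2\left(\frac{\bar p^{\,2}}{R^2}+\frac1{(KR)^{1+2/p}}\right).$$

For fixed $p<\infty$ and a suitable $K$, ILS therefore reaches error $\epsilon$ with $O(\sqrt{LD^2/\epsilon})$ rounds and $O((LD^2/\epsilon)^{p/(p+2)})$ gradients per machine.

**Remark 1.** Suppose that $F(x)-F^*\ge\frac\mu2\|x-x^*\|_p^2$ on $\Omega$, and let $\kappa=\max\{1,L/\mu\}$. For $p<\infty$, Lemma 2 then applies with $D=\sqrt{2\delta/\mu}$. Hence the error bound is halved every $O(p\sqrt\kappa+\kappa^{p/(p+2)}/K)$ rounds.

### 2.1 The optimality of ILS

The next theorem shows that neither term of Theorem 1 can be improved.

**Theorem 2.** *Let $2\le p\le\infty$, $M\ge2$ and $d\ge C(KR)^4\ln(2MKR)$, and let $\Omega$ be an $\ell_p$ ball of diameter $D$. For every randomized algorithm there are convex $L$-smooth losses such that*
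$$\mathbb E F(\hat x)-F^*\ge c\,LD^2\left(\frac1{R^2}+\frac1{\min\{p,\ln(\mathrm eKR)\}\,(KR)^{1+2/p}}\right).$$

Theorems 1 and 2 match up to a factor that depends only on $p$ when $p<\infty$, and up to logarithmic factors when $p=\infty$. Taking $K=1$ in Theorem 2 shows that for every $p>2$, ILS needs polynomially fewer rounds than any method that communicates after each gradient.

The Frank–Wolfe rate $O(LD^2/R)$ holds in every norm, so one may ask whether local steps always improve it. They do not.

**Proposition 1.** *For all $M\ge2$ and $K,R\ge1$ there is a dimension $d$ with $\ln d\le CR\ln(2MKR)$ for which the following holds. Let $\Omega$ be the probability simplex. For every randomized algorithm there are convex losses, $1$-smooth in the $\ell_1$ norm, such that $\mathbb EF(\hat x)-F^*\ge\frac1{48(R+1)}$.*

## 3 Computation

In this section we solve the two subproblems (5) and (6). The round is fixed, so we drop the subscript $t$.

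### 3.1 The subproblem of a machine

We also drop the subscript $i$ and write $h(u)=\frac12H_\rho(m-u)$. Condition (7) asks for only half of the penalty at the returned point. Algorithm 3 uses the other half as the regularizer of an accelerated method. As a result, its error does not depend on the distance to the solution of (5).

> **Algorithm 3. The local steps**
>
> 1. Let $a_k=\frac{2k}{K(K+1)}$ and $A_k=\frac{k(k+1)}{K(K+1)}$. Set $u_0=z_0=\arg\min_{u\in\mathcal C}h(u)$.
> 2. For $k=1,\dots,K$:
>    - $v_k=(A_{k-1}u_{k-1}+a_kz_{k-1})/A_k$;
>    - $z_k=\arg\min_{u\in\mathcal C}\big\{\sum_{l\le k}a_l\langle\nabla\varphi(v_l)-y,u\rangle+(1+A_k)h(u)\big\}$;
>    - $u_k=(A_{k-1}u_{k-1}+a_kz_k)/A_k$.
> 3. Return $u=u_K$ and $\Delta=\nabla H_\rho(m-z_K)$.

**Lemma 3.** *Let $\varphi$ be convex and $\Lambda$-smooth with $\Lambda=16Q/T^2$, where $Q$ and $T$ are given by (2). Then Algorithm 3 evaluates $K$ gradients, all at points of $\mathcal C$, and its output satisfies (7).*

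*Proof.* All iterates are convex combinations of points of $\mathcal C$. Let $\varepsilon=1/(KT)$. By (2) we have $128Q\le(KT)^{1+2/p}$, which is the same as
$$8\Lambda/K^2\le\varepsilon^{1-2/p}.\tag{10}$$
Let $\phi=\varphi-\langle y,\cdot\rangle$, and let $\ell_k\le\phi$ be its linearization at $v_k$. Define
$$\Psi_k=\sum_{l\le k}a_l\ell_l+(1+A_k)h,\qquad \omega_k=\tfrac12\|z_k-z_{k-1}\|_p.$$
The point $z_k$ minimizes $\Psi_k$ on $\mathcal C$.

Integrating the standard inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$ gives
$$|a|^p\ge|b|^p+p|b|^{p-2}b\,(a-b)+2^{2-p}|a-b|^p.$$
Since $h$ contains the term $\frac14\|m-u\|_p^p$, it follows that
$$\Psi_{k-1}(z_k)\ge\Psi_{k-1}(z_{k-1})+\omega_k^p.\tag{11}$$
We also have $u_k-v_k=\frac{a_k}{A_k}(z_k-z_{k-1})$ and $a_k^2/A_k\le4/K^2$. Therefore
$$\begin{aligned}
A_k(\phi+h)(u_k)&\overset{①}{\le}A_k(\ell_k+h)(u_k)+\varepsilon^{1-2/p}\omega_k^2\\
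&\overset{②}{\le}A_{k-1}(\phi+h)(u_{k-1})+a_k(\ell_k+h)(z_k)+\varepsilon^{1-2/p}\omega_k^2\\
&\overset{③}{\le}A_{k-1}(\phi+h)(u_{k-1})+\Psi_k(z_k)-\Psi_{k-1}(z_{k-1})+\varepsilon .
\end{aligned}$$
Here ① uses smoothness and (10), and ② uses convexity and $\ell_k\le\phi$. Step ③ uses $\Psi_k-\Psi_{k-1}=a_k(\ell_k+h)$, inequality (11), and $\varepsilon^{1-2/p}\omega^2\le\max\{\varepsilon,\omega^p\}$.

Since $A_0=0$, $A_K=1$ and $\Psi_0\ge0$, summing over $k$ gives
$$\phi(u)+\tfrac12H_\rho(m-u)\le\Psi_K(z_K)+1/T.\tag{12}$$
Now $\Psi_K=\ell+H_\rho(m-\cdot)$, where $\ell=\sum_ka_k\ell_k\le\phi$ is affine. For $x\in\mathcal C$, the optimality of $z_K$ and the Fenchel equality give
$$\ell(z_K)\le\ell(x)+\langle\Delta,z_K-x\rangle,\qquad H_\rho(m-z_K)=\langle\Delta,m-z_K\rangle-H^*_\rho(\Delta).$$
Hence $\Psi_K(z_K)\le\phi(x)+\langle\Delta,m-x\rangle-H_\rho^*(\Delta)$. Substituting this in (12) gives (7). ∎

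When $\Omega$ is a box, the computation of $z_k$ splits into $d$ scalar convex problems. When $\Omega$ is an $\ell_p$ ball, these problems are coupled by a single Lagrange multiplier.

### 3.2 The subproblem of the server

Problem (6) is separable and does not involve the losses. The $j$-th entry of its solution is the root of
$$\sum_{i=1}^M\Big(\rho_{ij}^{p-2}+\frac p2|m_{ij}-s_j|^{p-2}\Big)(m_{ij}-s_j)=\sum_{i=1}^My_{ij}.\tag{13}$$
The left side is continuous and strictly decreasing in $s_j$, and it takes every real value. So the root is unique and can be located by bisection. The server obtains the following counterpart of (7).

**Lemma 4.** *For every $x\in\mathbb R^d$,*
$$0\le\sum_{i=1}^M\Big(-\langle y_i,s-x\rangle+\langle\Delta'_i,m_i-x\rangle-\tfrac12H_{\rho_i}(\xi'_i)-H^*_{\rho_i}(\Delta'_i)\Big).$$

*Proof.* Equation (13) says that $\sum_i(\Delta'_i-y_i)=0$. Since $s=m_i-\xi'_i$,
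$$0=\sum_i\langle\Delta'_i-y_i,s-x\rangle=\sum_i\big(-\langle y_i,s-x\rangle+\langle\Delta'_i,m_i-x\rangle-\langle\Delta'_i,\xi'_i\rangle\big).$$
The claim follows from $\langle\Delta'_i,\xi'_i\rangle=H_{\rho_i}(\xi'_i)+H^*_{\rho_i}(\Delta'_i)$ and $H_{\rho_i}\ge0$. ∎

## 4 Conclusion

We determined the trade-off between communication rounds and local gradient steps for smooth convex losses in $\ell_p$ with $2\le p\le\infty$. In this range the Euclidean norm is the only one for which local steps give no worst-case gain. For every fixed finite $p>2$, one algorithm attains the optimal number of rounds and the optimal number of gradients at the same time.

Our analysis assumes exact gradients, its constants are not optimized, and a logarithmic gap remains at $p=\infty$. The scalar rule also relies on a fixed coordinate system, so matrix norms would need a further argument.

## Appendix

### Proof of Lemma 1

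Fix a round. Let $S=(\theta,\beta)$ be the state at its start, and let $W$ be the increment of $S$ in step 4. We have $\|S\|_2\le1$ and
$$G=\frac{\rho^p}{16}\big(\langle S,W\rangle+4E\big).$$
The definition of $\nu$ gives
$$|\xi|,|\xi'|\le\rho\max\{1,E\}^{1/p},\qquad|\Delta|,|\Delta'|\le\rho^{p-1}\max\{1,E\}^{1/q}.\tag{14}$$

If $E\le1$, then $E$ is the sum of the squares of the four normalized inputs. Hence $\|W\|_2^2\le2E$, and
$$\langle S,W\rangle+4E\ge\tfrac12\big(\|S+W\|_2^2-\|S\|_2^2\big)+3E.\tag{15}$$
If $E>1$, then (14) gives $\|W\|_2\le2\sqrt2E\le3E$, and
$$\langle S,W\rangle+4E\ge E.\tag{16}$$

Divide the rounds into epochs that end at the resets, followed by a possibly empty unfinished epoch. Each epoch starts with $S=0$ and has a constant scale $\rho$. Every round without a reset has $E\le1$. By (15), the rounds of an epoch that precede its reset have a nonnegative total of $\langle S,W\rangle+4E$. The same holds for the unfinished epoch.

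Consider a finished epoch. Let $E$ be the value in its last round, and let $\rho_+=(2+E)^{1/p}\rho$ be the new scale. There are two cases.

- If $E\le1$, the reset was caused by $\|S+W\|_2>1$. Summing (15) shows that the total over the epoch is at least $\frac12+3E$.
- If $E>1$, the total is at least $E$ by (16).

In both cases the total is at least $(1+E)/2$. So the sum of $G$ over the epoch is at least
$$\frac{(1+E)\rho^p}{32}=\frac{\rho_+^p-\rho^p}{32}.$$
Summing over the epochs proves the first inequality of (9).

Before the last round of a finished epoch we have $|\theta|,|\beta|\le1$. By (14) and $p/q=p-1$, the sums over that epoch satisfy
$$\Big|\sum(\Delta+\Delta')\Big|\le3\rho_+^{p-1},\qquad\Big|\sum(\xi-\xi')\Big|\le3\rho_+ .$$
For the unfinished epoch the corresponding bounds are $\bar\rho^{\,p-1}$ and $\bar\rho$. Each reset at least doubles $\rho^p$, so the two full sums are at most
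$$\Big(1+\frac3{1-2^{-1/q}}\Big)\bar\rho^{\,p-1}\qquad\text{and}\qquad\Big(1+\frac3{1-2^{-1/p}}\Big)\bar\rho$$
in absolute value. The remaining inequalities of (9) follow from $q\le2$ and $1-2^{-1/p}\ge1/(2p)$. ∎

### Proof of Lemma 2

**The penalty dominates $\nu$.** Let $\chi(a)=\frac12(a^2+|a|^p)$. We bound $\chi^*(b)\ge ab-\chi(a)$ by choosing $a$.

- For $|b|\le1$, take $a=b/2$. Then $\chi(a)\le b^2/4$, so $\chi^*(b)\ge b^2/4$.
- For $|b|>1$, take $a=\frac12\operatorname{sign}(b)|b|^{q-1}$. Both $a^2$ and $|a|^p$ are at most $|b|^q/4$, so $\chi^*(b)\ge|b|^q/4$.

Thus $\frac12\chi(a)+\chi^*(b)\ge\frac14\nu(a,b)$. We have $H_\rho(\xi)=\sum_j\rho_j^p\chi(\xi_j/\rho_j)$ and $H^*_\rho(\Delta)=\sum_j\rho_j^p\chi^*(\Delta_j/\rho_j^{p-1})$. Therefore
$$\tfrac12H_\rho(\xi)+H_\rho^*(\Delta)\ge\frac14\sum_j\rho_j^p\,\nu\big(\xi_j/\rho_j,\Delta_j/\rho_j^{p-1}\big).\tag{17}$$

**The losses of the running averages.** Let $x=(x^*-x_0)/r$. Then $x\in\mathcal C$ and $\|x\|_p\le1/768$. By Lemma 3, inequality (7) holds for every machine. Add these inequalities and the inequality of Lemma 4. Using (17) and $u_{ti}-s_t=-(\xi_{ti}-\xi'_{ti})$, we get
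$$\sum_i\big(\varphi_{ti}(u_{ti})-\varphi_{ti}(x)\big)\le-\sum_{i,j}G_{tij}-\sum_i\langle\Delta_{ti}+\Delta'_{ti},x\rangle+\frac MT,\tag{18}$$
where $G_{tij}$ is the quantity of Lemma 1 for copy $(i,j)$. Define
$$Z=\Big(\frac1M\sum_{i,j}\bar\rho_{ij}^{\,p}\Big)^{1/p}.$$
The scales never decrease, so $Z\ge1$. It follows that
$$\begin{aligned}
\frac1M\sum_{t,i}\big(\varphi_{ti}(u_{ti})-\varphi_{ti}(x)\big)
&\overset{①}{\le}-\frac{Z^p-1}{32}+\frac{12}M\sum_{i,j}\bar\rho_{ij}^{\,p-1}|x_j|+3\\
&\overset{②}{\le}-\frac{Z^p-1}{32}+\frac{Z^{p-1}}{64}+3\\
&\overset{③}{\le}4-\frac{Z^p}{64}.
\end{aligned}\tag{19}$$
Here ① uses (18) and Lemma 1, ② uses Hölder's inequality and $\|x\|_p\le1/768$, and ③ uses $Z\ge1$.

By (4), the values $\varphi_{ti}(u_{ti})$ telescope to $4Tg_i(w_{3T,i})-Tg_i(0)$. We also have $\varphi_{ti}(x)\le g_i(x)$. Put
$$x_i=x_0+rw_{3T,i}\in\Omega,\qquad V=\frac1M\sum_i\big(f_i(x_i)-\langle c_i,x_i-x_0\rangle\big).$$
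Since $\sum_ic_i=0$, equations (3) and (19) give
$$\frac{16}\delta\big(4V-F(x_0)-3F^*\big)\le4-\frac{Z^p}{64}.$$
With $F(x_0)-F^*\le\delta$ this becomes
$$V-F^*\le\frac{5\delta}{16}-\frac{\delta Z^p}{4096}.\tag{20}$$

**The disagreement.** We have $w_{3T,i}=\frac1{4T}\sum_tu_{ti}$. Let $\tilde s=x_0+\frac r{4T}\sum_ts_t$. Then $x_i-\tilde s=-\frac r{4T}\sum_t(\xi_{ti}-\xi'_{ti})$, and Lemma 1 gives
$$\Big(\frac1M\sum_i\|x_i-\tilde s\|_p^p\Big)^{1/p}\le\frac{7prZ}{4T}.$$
The output $\hat x$ is the average of the $x_i$, so it lies in $\Omega$ and $\|\hat x-\tilde s\|_p$ obeys the same bound. By the triangle inequality and $p\ge2$,
$$\Big(\frac1M\sum_i\|x_i-\hat x\|_p^2\Big)^{1/2}\le\frac{7prZ}{2T}.\tag{21}$$

**The loss of the output.** The function
$$B_i(v)=f_i(v)-f_i(x^*)-\langle\nabla f_i(x^*),v-x^*\rangle$$
is nonnegative and $L$-smooth on $\mathbb R^d$. Minimizing its quadratic upper bound at $v$ gives $\|\nabla B_i(v)\|_q^2\le2LB_i(v)$. For $v\in\Omega$ we have $\langle\nabla F(x^*),v-x^*\rangle\ge0$, and so
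$$\frac1M\sum_i\|\nabla f_i(v)-\nabla f_i(x^*)\|_q^2\le2L\big(F(v)-F^*\big).\tag{22}$$
Let $\delta'=F(\hat x)-F^*$. Then
$$\begin{aligned}
F(\hat x)&\overset{①}{\le}\frac1M\sum_i\big(f_i(x_i)+\langle\nabla f_i(\hat x),\hat x-x_i\rangle\big)\\
&\overset{②}{=}V+\frac1M\sum_i\langle\nabla f_i(\hat x)-\nabla f_i(x_0),\hat x-x_i\rangle\\
&\overset{③}{\le}V+2\sqrt{L(\delta+\delta')}\cdot\frac{7prZ}{2T}\\
&\overset{④}{\le}V+\frac{\delta+\delta'}8+\frac{98p^2Q}{T^2}\,\delta Z^2 .
\end{aligned}$$
Here ① is convexity, and ② uses $\sum_ic_i=0$ and $\sum_i(\hat x-x_i)=0$. Step ③ uses the Cauchy–Schwarz inequality, (21), and (22) at $\hat x$ and $x_0$. Step ④ uses $Lr^2=Q\delta$ and $ab\le a^2/8+2b^2$.

By (2) we have $98p^2Q/T^2\le1/4096$. Since $Z^2\le Z^p$, the last term is cancelled by the negative term of (20). We obtain $\delta'\le\frac7{16}\delta+\frac18\delta'$, that is, $\delta'\le\delta/2$. ∎

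### Proof of Theorem 1

We have $\|v\|_p\le\|v\|_{\bar p}\le\mathrm e\|v\|_p$. So the losses are $L$-smooth in $\ell_{\bar p}$, and $\Omega$ has $\ell_{\bar p}$-diameter at most $\mathrm eD$. When $\bar p<p$, ILS is run with this diameter bound. Since $(KR)^{-2/\bar p}\le(KR)^{-2/p}$, it suffices to treat the case $p=\bar p<\infty$.

In the first round, take any $v\in\Omega$ and let $x_0$ minimize $\langle\nabla F(v),\cdot\rangle$ on $\Omega$. Then
$$F(x_0)\le F(v)+\langle\nabla F(v),x^*-v\rangle+\tfrac12LD^2\le F^*+LD^2.$$
This point is the output if no stage is completed. By Lemma 2, the error after $k$ stages is at most $2^{-k}LD^2$.

Both terms in the maximum in (2) grow by a factor of at least $\sqrt2$ from one stage to the next. Hence the first round and the first $k$ stages use at most
$$C_1\Big(p\,2^{k/2}+\frac{2^{kp/(p+2)}}K\Big)\tag{23}$$
rounds, for an absolute constant $C_1\ge1$.

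Let $k$ be the number of stages completed within $R$ rounds. Then (23) with $k+1$ in place of $k$ exceeds $R$, so one of its two terms exceeds $R/2$. In either case
$$2^{-(k+1)}\le4C_1^2\Big(\frac{p^2}{R^2}+\frac1{(KR)^{1+2/p}}\Big),$$
which proves the theorem. ∎

### Proof of Theorem 2

By translation and scaling, assume that $L=1$ and that $\Omega$ is the unit $\ell_p$ ball. It suffices to prove the two terms separately. For each term we construct a random instance on which the expected error is large. Some fixed instance then has at least the same expected error.

**Hidden directions.** Let $N\ge2$ and $\tau=1/(6N)$. Split the first $Nn$ coordinates of $x$ into blocks $x^{(1)},\dots,x^{(N)}$ of size
$$n=\big\lceil72N^3\ln\big(4N(MKR+1)\big)\big\rceil.$$
We will use $N\le KR+1$, so the assumption on $d$ leaves room for these blocks. Let $\sigma_1,\dots,\sigma_N$ be independent and uniform on $\{\pm1\}^n$, and define
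$$\zeta_l(x)=N^{1/p}n^{-1/q}\langle\sigma_l,x^{(l)}\rangle,\qquad l\in[N].$$
These linear forms have three properties.

(a) For $2\le\gamma\le p$, we have $\|\zeta(x)\|_\gamma\le N^{1/\gamma}\|x\|_p$. This follows from $|\zeta_l(x)|\le N^{1/p}\|x^{(l)}\|_p$ and Hölder's inequality.

(b) The point $x^\circ$ with blocks $(Nn)^{-1/p}\sigma_l$ and zeros elsewhere lies in $\Omega$, and $\zeta_l(x^\circ)=1$ for all $l$.

(c) If $x\in\Omega$ is determined by $\sigma_1,\dots,\sigma_{l-1}$ and the random seed of the algorithm, then
$$\Pr\big(|\zeta_l(x)|\ge\tau\big)\le2\exp\Big(-\frac{n\tau^2}{2N}\Big)\le\frac1{2N(MKR+1)}.$$
This is Hoeffding's inequality, together with $\|x^{(l)}\|_2\le n^{1/2-1/p}$ and $N^{2/p}\le N$.

In both constructions we first run the algorithm against a truncated oracle. We extend the algorithm arbitrarily to answer sequences on which it is undefined. We then apply (c) to at most $N(MKR+1)$ pairs, each consisting of an index and a query or the output. With probability at least $1/2$, all these pairs satisfy $|\zeta_l|<\tau$. We call this the good event. We will check that on the good event every truncated answer equals the true answer. By induction over the queries, the true run then coincides with the truncated run.

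**The first term.** Let $N=R+1$ and $\zeta_0=1$. Define
$$\psi_l(x)=\big(\zeta_{l-1}(x)-\zeta_l(x)-2\tau\big)_+^2,\qquad f_i=\frac1{4N}\sum_{l\in[N],\ l\equiv i\ (\mathrm{mod}\ 2)}\psi_l .$$
Each $\zeta_l$ appears in at most one term of $f_i$. So the linearization error of $f_i$ in a direction $v$ is at most $\frac1{2N}\|\zeta(v)\|_2^2$. By (a) this is at most $\frac12\|v\|_p^2$. Thus $f_i$ is convex and $1$-smooth, and $F^*=0$ by (b).

In round $t$ the truncated oracle keeps only the terms $\psi_l$ with $l\le t$. Let $t_i\in\{t-1,t\}$ have the parity of $i$. The queries of machine $i$ in round $t$ are determined by the seed and $\sigma_1,\dots,\sigma_{t_i}$. Its omitted terms involve only the forms $\zeta_l$ with $l>t_i$, and (c) applies to these forms. On the good event the omitted terms vanish in a neighborhood of each query, so the answers are correct.

The output is determined by the seed and $\sigma_1,\dots,\sigma_R$. Hence $|\zeta_N(\hat x)|<\tau$ on the good event, and
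$$\sum_{l=1}^N\sqrt{\psi_l(\hat x)}\ge1-\tau-2N\tau\ge\frac12,\qquad\text{so}\qquad\sum_{l=1}^N\psi_l(\hat x)\ge\frac1{4N}.\tag{24}$$
Each parity class contains at least a third of the machines. Therefore $F(\hat x)\ge1/(48N^2)$ on the good event, and the expected error is at least $1/(96(R+1)^2)$.

**The second term.** Let $N=KR+1$ and $\gamma=\min\{p,2+\ln N\}$. For a vector $a$ of any length, define
$$\Phi(a)=\min_v\Big\{\max_lv_l+\frac{\|a-v\|_\gamma^2}{2\tau}\Big\}=\min_{s\in\mathbb R}\Big\{s+\frac{\|(a-s\mathbf 1)_+\|_\gamma^2}{2\tau}\Big\}.$$
For $2\le\gamma<\infty$, the function $\frac12\|\cdot\|_\gamma^2$ is $(\gamma-1)$-smooth in $\ell_\gamma$ [2]. The function $\Phi$ is convex, and fixing the minimizer $v$ at a point gives a quadratic upper bound there. Hence $\Phi$ is $(\gamma-1)/\tau$-smooth in $\ell_\gamma$.

We claim that the minimum over $s$ may be restricted to $s\ge s_0$, where $s_0=\max_la_l-\tau$. Write $J(s)=\|(a-s\mathbf 1)_+\|_\gamma$, so that $J(s_0)\ge\tau$. The unit dual vector that attains the norm of $(a-s_0\mathbf 1)_+$ is nonnegative, has the same support, and has $\ell_1$ norm at least $1$. Pairing it with $(a-s\mathbf 1)_+$ gives $J(s)\ge J(s_0)+s_0-s$ for $s<s_0$. Therefore
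$$s+\frac{J(s)^2}{2\tau}\ge s_0+\frac{J(s_0)^2}{2\tau},$$
which proves the claim. It has two consequences. First,
$$\max_la_l-\tau\le\Phi(a)\le\max_la_l.\tag{25}$$
Second, deleting entries smaller than $\max_la_l-\tau$ does not change $\Phi(a)$.

Let $a_l(x)=-\zeta_l(x)-3\tau l$, and give every machine the loss
$$f(x)=\frac{\tau}{\gamma N^{2/\gamma}}\,\Phi\big(a_1(x),\dots,a_N(x)\big).$$
By (a), this loss is convex and $1$-smooth.

We may assume that every machine makes exactly $K$ queries per round, and we number its queries $k=1,\dots,KR$. The truncated oracle answers query $k$ using only $a_1,\dots,a_k$. Query $k$ is then determined by the seed and $\sigma_1,\dots,\sigma_{k-1}$. On the good event it satisfies $|\zeta_l|<\tau$ for all $l\ge k$, and so $a_l<a_k-\tau$ for all $l>k$. These strict inequalities persist in a neighborhood of the query, so the answers are correct.

On the good event we also have $|\zeta_N(\hat x)|<\tau$. By (25) and (b),
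$$\Phi(a(\hat x))\ge-2\tau-\tfrac12,\qquad\Phi(a(x^\circ))\le-1-3\tau .$$
The two values differ by at least $1/2$. So the expected error is at least $1/(24\gamma N^{1+2/\gamma})$. The second term of the theorem follows from $N\le2KR$, $N^{2/\gamma}\le\mathrm e^2N^{2/p}$ and $\gamma\le3\min\{p,\ln(\mathrm eKR)\}$. ∎

### Proof of Proposition 1

Let $N=R+1$, $\tau=1/(6N)$ and $n=12N^2(MKR+1)$. Index the coordinates by the words in $[n]^N$, so that $d=n^N$. Draw independent uniform letters $\sigma_1,\dots,\sigma_N\in[n]$. For $0\le l\le N$, let $\zeta_l(x)$ be the sum of the coordinates of $x$ whose words begin with $\sigma_1\cdots\sigma_l$. In particular, $\zeta_0=1$ on the simplex.

Define $\psi_l$ as in the proof of Theorem 2, and let
$$f_i=\frac12\sum_{l\in[N],\ l\equiv i\ (\mathrm{mod}\ 2)}\psi_l.$$
The forms $\zeta_{l-1}-\zeta_l$ sum disjoint sets of coordinates. Hence $\sum_l(\zeta_{l-1}(v)-\zeta_l(v))^2\le\|v\|_1^2$, and each $f_i$ is convex and $1$-smooth in $\ell_1$. The vertex indexed by $\sigma_1\cdots\sigma_N$ has all $\zeta_l=1$, so $F^*=0$.

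Suppose that a point $x$ of the simplex is determined by the seed and $\sigma_1,\dots,\sigma_{l-1}$. Then $\zeta_l(x)\ge0$ and $\mathbb E\zeta_l(x)\le1/n$. Markov's inequality gives
$$\Pr\big(|\zeta_l(x)|\ge\tau\big)\le\frac1{2N(MKR+1)},$$
which is the final bound in (c). The argument for the first term of Theorem 2 therefore applies unchanged, and (24) holds with probability at least $1/2$. On that event $F(\hat x)\ge\frac16\cdot\frac1{4N}$. The expected error is thus at least $1/(48N)$. ∎
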